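\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{A short proof of the optimality of threshold strategies\\
with a terminal value at creeping ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the dividend problem with a bounded dividend rate and a
terminal value that is collected only if ruin occurs by creeping. The surplus is
a spectrally negative L\'evy process with a Gaussian part and a finite L\'evy
measure. Zhu proved that a strategy with a positive threshold is optimal when the
L\'evy density is completely monotone and the terminal value is positive and lies
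below two explicit bounds. We give a short, elementary proof of that theorem,
with the same threshold. A factorization of the generator reduces the problem to
a defective renewal equation, and the decisive inequality follows from the
monotonicity of one ratio. The proof needs only a log-convex L\'evy density and
one of the two bounds.
\end{abstract}

\section{Introduction}

In the optimal dividends problem with a ceiling on the dividend rate, the natural
candidate is a threshold strategy: pay at the ceiling rate above some level, and
pay nothing below it. Kyprianou, Loeffen and P\'erez \cite{KLP} proved that such a
strategy is optimal for spectrally negative L\'evy processes with a completely
monotone L\'evy density. Their method was adapted to a constant terminal value in
\cite{JMPY}, to Parisian ruin in \cite{LoR}, and to a terminal value at creeping
ruin by Zhu \cite{Zhu}. The alternative treatment in \cite{SYY} also relies on the
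key lemma of \cite{KLP}. When there is no ceiling, complete monotonicity can be
relaxed to log-convexity \cite{KRS,LR}. It is noted in \cite{KLP,LoR} that the
corresponding relaxation was not available for bounded rates.

Our aim is a simpler proof of the main result of Zhu \cite[Theorem 3.1]{Zhu}. We
first describe the model. On a filtered probability space satisfying the usual
conditions, let $X$ be the L\'evy process
\[
X_t=X_0+ct+\sigma B_t-\sum_{i=1}^{N_t}J_i ,
\]
where $c\in\mathbb R$, $\sigma>0$, $B$ is a standard Brownian motion, and the sum
is an independent compound Poisson process with L\'evy measure
$\Pi(dy)=\rho(y)\,dy$ on $(0,\infty)$. We write $\mathbb E_x$ for expectation when
$X_0=x$, and we put
\[
a=\sigma^2/2,\qquad \lambda=\Pi(0,\infty)<\infty,\qquad
\psi(\beta)=a\beta^2+c\beta-\lambda+\int_0^\infty e^{-\beta y}\rho(y)\,dy .
\]
Let $(g*h)(x)=\int_0^xg(x-y)h(y)\,dy$. If $g\in C^2[0,\infty)$ is extended by zero
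to $(-\infty,0)$, then the generator of $X$ acts on it by
\[
\cG g=ag''+cg'-\lambda g+\rho*g\qquad\text{on }[0,\infty).
\]

Fix a discount rate $q>0$, a ceiling $\delta>0$ and a terminal value
$S\in\mathbb R$. An admissible strategy $\pi\in\mathcal D$ is a progressively
measurable dividend rate $l^\pi$ with values in $[0,\delta]$. Its surplus is
$U^\pi_t=X_t-\int_0^tl^\pi_s\,ds$, and payments stop at the ruin time
$\tau_\pi=\inf\{t>0:U^\pi_t<0\}$. Its value is
\begin{equation}\label{value}
V^S_\pi(x)=\mathbb E_x\Big[\int_0^{\tau_\pi}e^{-qt}l^\pi_t\,dt
+Se^{-q\tau_\pi}1_{\{\tau_\pi<\infty,\ U^\pi_{\tau_\pi}=0\}}\Big].
\end{equation}
A strategy is optimal if it maximizes \eqref{value} over $\mathcal D$ for every
$x\ge0$. The threshold strategy $\pi_b$ pays at rate $\delta1_{\{U_t>b\}}$ until
ruin. It is well defined because, for $\sigma>0$, the equation
$dU_t=dX_t-\delta1_{\{U_t>b\}}dt$ has a unique strong solution \cite{KL}.

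The proof in \cite{Zhu} computes the value of $\pi_b$ from the fluctuation
identities of \cite{KL}. Below the threshold, it determines the shapes of a chain
of auxiliary functions, using derivatives of the scale function up to order four
and the log-convexity of the first and third. Above the threshold, it follows
\cite{KLP}: a second scale function is written as an exponential minus a
completely monotone function, and the resulting Laplace transform is analyzed.

None of these steps is needed here. We split off a first-order factor $\cH$ from
the discounted generator of $X_t-\delta t$. The inverse of $\cH$ preserves
boundedness and signs, so it both constructs the candidate value function and
bounds its derivative above the threshold. Below the threshold, the required
inequality comes directly from the definition of the threshold. From fluctuation
theory we borrow only the existence of the scale function and of $\pi_b$, both of
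which are needed to state the theorem.

The ingredients have a history. The factorization is the Wiener--Hopf
factorization in operator form, and the associated defective renewal equation is
familiar in ruin theory from Gerber and Landry \cite{GL} and Tsai and Willmot
\cite{TW}. Finding the sign of a solution by comparing ratios of a log-convex
kernel is a classical device, see Kaluza \cite{Ka} and Friedman \cite{Fr}. The
rule for selecting the threshold is that of \cite{Zhu}. The idea of starting from
the sign of the second derivative at the threshold appears in
\cite[Lemma 8]{KLP}. Our contribution is to apply the renewal equation and the
ratio comparison directly to the derivative of the candidate value function.

Section \ref{S2} introduces $\cH$ and relates it to the scale function.
Section \ref{S3} states and proves the theorem. Section \ref{S4} contains an
example, and Section \ref{S5} concludes.

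\section{Preliminaries on scale functions and a factorization}\label{S2}

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(\beta)/\beta\to\infty$
as $\beta\to\infty$. Hence the equations $\psi(\beta)=q$ and
$\psi(\beta)-\delta\beta=q$ have unique positive roots, denoted by $\Phi=\Phi(q)$
and $\phi=\phi(q)$ respectively, and $\phi>\Phi$. The $q$-scale function
$W=W^{(q)}$ is the continuous, non-negative, increasing function on $[0,\infty)$
such that
\begin{equation}\label{laplace}
\int_0^\infty e^{-\beta x}W(x)\,dx=\frac1{\psi(\beta)-q},\qquad\beta>\Phi;
\end{equation}
see \cite{KKR}. Define
\[
\mu=c-\delta+a\phi,\qquad
n(x)=\int_0^\infty e^{-\phi y}\rho(x+y)\,dy\quad(x\ge0),
\]
and, for $g\in C^1[0,\infty)$,
\begin{equation}\label{H}
\cH g=ag'+\mu g-n*g .
\end{equation}
Nothing in this section depends on the shape of $\rho$.

\begin{lema}\label{Lfactor}
We have
\begin{equation}\label{mass}
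\mu=\frac q\phi+\int_0^\infty n(y)\,dy>0 .
\end{equation}
Moreover, every $g\in C^2[0,\infty)$ satisfies
\begin{align}
(\cG-q)g-\delta g'&=(\cH g)'-\phi\,\cH g,\label{factor}\\
\cH(g')&=(\cH g)'+g(0)\,n.\label{commute}
\end{align}
\end{lema}

\begin{proof}
The equation defining $\phi$ reads $\phi\mu+n(0)=\lambda+q$, and Fubini's theorem
gives $\int_0^\infty n=(\lambda-n(0))/\phi$. This proves \eqref{mass}. Since
$n(x)=e^{\phi x}\int_x^\infty e^{-\phi y}\rho(y)\,dy$, the function $n$ is locally
absolutely continuous on $[0,\infty)$, with $n'=\phi n-\rho$ almost everywhere.
Thus $(n*g)'=n(0)g+\phi\,n*g-\rho*g$, and
\[
(\cH g)'-\phi\,\cH g=ag''+(\mu-a\phi)g'-(\phi\mu+n(0))g+\rho*g ,
\]
which is \eqref{factor}. Differentiating the other factor of the convolution gives
$(n*g)'=g(0)n+n*g'$, which is \eqref{commute}.
\end{proof}

\begin{lema}\label{Lrenewal}
For $F\in C[0,\infty)$ and $r\in\mathbb R$, there is exactly one
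$g\in C^1[0,\infty)$ with $\cH g=F$ and $g(0)=r$. Its restriction to an interval
$[0,b]$ depends only on $r$ and $F|_{[0,b]}$. In addition:
\begin{itemize}
\item[(i)] if $r\le0$ and $F\le0$, then $g\le0$;
\item[(ii)] if $F$ is bounded and $C^1$, then $g$ is $C^2$, and $g$ and $g'$ are
bounded.
\end{itemize}
\end{lema}

\begin{proof}
Put $E(x)=a^{-1}e^{-\mu x/a}$. By variation of constants in $ag'+\mu g=F+n*g$, the
problem is equivalent to finding a continuous $g$ with
\[
g=h+K*g,\qquad\text{where }h=arE+E*F\text{ and }K=E*n .
\]
Here $K\ge0$, and $\int_0^\infty K=\mu^{-1}\int_0^\infty n<1$ by \eqref{mass}.
Convolution with $K$ is therefore a contraction of each $C[0,b]$, with a constant
independent of $b$. So the unique solution is $g=h+K*h+K*K*h+\cdots$. The claims
about $g$ can be read from this series, and those about its derivatives from
$ag'=F-\mu g+n*g$.
\end{proof}

\begin{lema}\label{Lscale}
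We have $W\in C^2[0,\infty)$, $W(0)=0$, $W'(0)=1/a$ and $W'>0$. If $u$ is a linear
combination of $W$ and $W'$, then
\begin{equation}\label{Hu}
(\cH u)'=\phi\,\cH u-\delta u'\qquad\text{and}\qquad
\cH u(x)=\delta\int_x^\infty e^{-\phi(y-x)}u'(y)\,dy ,
\end{equation}
where the integral converges absolutely.
\end{lema}

\begin{proof}
Let $k(x)=q+\Pi(x,\infty)$, with Laplace transform $\hat k$. Then
$\psi(\beta)-q=\beta(a\beta+c-\hat k(\beta))$, so \eqref{laplace} and uniqueness of
Laplace transforms give $aW(x)=\int_0^x(1-cW+k*W)(y)\,dy$. Hence $W(0)=0$, and we
may differentiate twice:
\begin{equation}\label{Weq}
aW'+cW=1+k*W,\qquad aW''+cW'=k*W'.
\end{equation}
The first equation gives $W'(0)=1/a$. As $W'\ge0$, the second shows that
$e^{cx/a}W'(x)$ is non-decreasing, so $W'>0$.

Integration by parts gives $k*W'=(q+\lambda)W-\rho*W$, so the second equation also
says that $(\cG-q)W=0$. By \eqref{factor}, the first identity in \eqref{Hu} holds
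for $u=W$. Differentiating it, and using $(\cH W)'=\cH(W')$ from \eqref{commute},
we obtain it for $u=W'$.

The functions integrable against $e^{-\phi x}dx$ on $[0,\infty)$ form a linear
space closed under convolution. This space contains the bounded functions $1,k,n$,
and it contains $W$ because $\phi>\Phi$. By \eqref{Weq} it contains $W'$ and $W''$,
hence also $u'$ and $\cH u$. Thus $e^{-\phi x}\cH u(x)$ is integrable and has the
integrable derivative $-\delta e^{-\phi x}u'(x)$, so it vanishes at infinity.
Integrating that derivative over $[x,\infty)$ gives the second identity.
\end{proof}

\section{Main results}\label{S3}

The standing assumption of this section is
\begin{equation}\label{A}\tag{A}
\sigma>0,\qquad\Pi(0,\infty)<\infty,\qquad
\rho\text{ is log-convex on }(0,\infty).
\end{equation}
Here log-convex means either identically zero, or positive with a convex
logarithm.

\subsection{Optimality condition for threshold strategies}

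\begin{teor}\label{main}
Assume \eqref{A}, and let $S\in\mathbb R$ satisfy
\begin{equation}\label{Sbound}
S<\frac{\frac{\delta}{\phi(q)}-\frac{\sigma^2}{2}}
{c-\delta+\phi(q)\frac{\sigma^2}{2}}=\frac{\delta/\phi-a}{\mu}.
\end{equation}
Then the level $b_S^*$ defined in \eqref{bstar} below satisfies
$0<b_S^*\le\delta/q-S$, and the threshold strategy at $b_S^*$ is optimal.
\end{teor}

\begin{rem}
Theorem 3.1 of \cite{Zhu} asserts that the same level $b_S^*$ is positive and
optimal. It assumes that $\sigma>0$, that $\Pi$ is finite with a completely
monotone density, that \eqref{Sbound} holds, and also that
$\phi<2\delta/\sigma^2$ and $0<S<c/(\lambda+q)$. A completely monotone function is
a mixture of exponentials by Bernstein's theorem, and so is log-convex by
H\"older's inequality. Theorem \ref{main} therefore contains that result.
\end{rem}

\subsection{Selection of the threshold $b_S^*$}

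As in \cite{Zhu}, define for $b\ge0$
\[
A_S(b)=\frac{\int_b^\infty e^{-\phi y}\big(1-aSW''(y)\big)\,dy}
{\int_b^\infty e^{-\phi y}W'(y)\,dy},\qquad
\theta_S(b)=\frac{1-aSW''(b)}{W'(b)},
\]
and, with $\inf\emptyset=\infty$,
\begin{equation}\label{bstar}
b^*=b_S^*=\inf\{b\ge0:A_S(b)\le\theta_S(b)\}.
\end{equation}
Both functions are well defined and continuous by Lemma \ref{Lscale}. The quotient
rule gives
\begin{equation}\label{Aprime}
A_S'(b)=\frac{e^{-\phi b}W'(b)}{\int_b^\infty e^{-\phi y}W'(y)\,dy}\,
\big[A_S(b)-\theta_S(b)\big].
\end{equation}
Set $u_b=aSW'+A_S(b)W$. The definition of $A_S$ says that
$\int_b^\infty e^{-\phi y}(u_b'(y)-1)\,dy=0$. Lemma \ref{Lscale} and the definition
of $\theta_S$ therefore give
\begin{equation}\label{ub}
u_b(0)=S,\qquad \cH u_b(b)=\frac\delta\phi,\qquad
u_b'(x)-1=W'(x)\big[A_S(b)-\theta_S(x)\big].
\end{equation}

\begin{prop}\label{Pthreshold}
Under \eqref{Sbound}, we have $0<b^*\le\delta/q-S$. Moreover, $u_{b^*}'\ge1$ on
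$[0,b^*]$ and $u_{b^*}'(b^*)=1$.
\end{prop}

\begin{proof}
At $b=0$, the first two identities in \eqref{ub} give
$au_0'(0)+\mu S=\delta/\phi$. So \eqref{Sbound} means that $u_0'(0)>1$, that is,
$A_S(0)>\theta_S(0)$. By continuity, $b^*>0$.

By \eqref{Aprime}, $A_S$ increases on $[0,b^*)$. For finite $b\le b^*$ and
$0\le x\le b$ we thus have $A_S(b)\ge A_S(x)\ge\theta_S(x)$, and \eqref{ub} yields
\begin{equation}\label{below}
u_b'\ge1\quad\text{on }[0,b].
\end{equation}
Suppose that such a $b$ exceeded $\delta/q-S$. Then $u_b$ would increase on $[0,b]$
to a value $u_b(b)\ge S+b>\delta/q$. By \eqref{H} and \eqref{mass},
\[
\cH u_b(b)\ge\Big(\mu-\int_0^\infty n\Big)u_b(b)=\frac q\phi\,u_b(b)>\frac\delta\phi ,
\]
contradicting \eqref{ub}. Hence $b^*\le\delta/q-S$, and \eqref{below} applies with
$b=b^*$. Finally, $A_S(b^*)=\theta_S(b^*)$ by continuity, so $u_{b^*}'(b^*)=1$.
\end{proof}

\subsection{Verification}

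From now on assume \eqref{A} and \eqref{Sbound}, and write $b=b^*$ and
$u=u_{b^*}$. Put
\[
F(x)=(\cH u)(\min\{x,b\}),\qquad x\ge0 .
\]
By \eqref{Hu}, \eqref{ub} and Proposition \ref{Pthreshold}, we have
$(\cH u)'(b)=\delta-\delta u'(b)=0$. So $F$ is bounded and $C^1$. Our candidate
value function is the solution $v$ of
\[
\cH v=F,\qquad v(0)=S,
\]
extended by zero to $(-\infty,0)$. By Lemma \ref{Lrenewal}, $v\in C^2[0,\infty)$,
both $v$ and $v'$ are bounded, and $v=u$ on $[0,b]$. The function $\phi F-F'$
equals $\delta v'$ on $[0,b]$ by \eqref{Hu}, and equals $\delta$ on $(b,\infty)$ by
\eqref{ub}. Hence \eqref{factor} gives
\begin{equation}\label{veq}
(\cG-q)v=\delta\,(v'-1)\,1_{(b,\infty)}\qquad\text{on }[0,\infty).
\end{equation}
The next lemma is the only place where log-convexity is used.

\begin{lema}\label{Lkey}
We have $v'\ge1$ on $[0,b]$ and $v'\le1$ on $[b,\infty)$.
\end{lema}

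\begin{proof}
Let $z=v'-1\in C^1[0,\infty)$. By Proposition \ref{Pthreshold}, $z\ge0$ on $[0,b]$
and $z(b)=0$. As $b>0$, this forces $z'(b)\le0$.

On $[b,\infty)$ we have $(\cH v)'=0$, so $\cH(v')=Sn$ there by \eqref{commute}. By
\eqref{mass}, $(\cH1)(x)=q/\phi+\int_0^\infty n(x+y)\,dy$. Now let
$\tilde z=z(b+\cdot)$. Splitting the convolution $n*z$ at $b$, we find that
$(\cH\tilde z)(x-b)=f(x)$ for $x\ge b$, where
\begin{equation}\label{f}
f(x)=Sn(x)+\int_0^bn(x-y)z(y)\,dy-\int_0^\infty n(x+y)\,dy-\frac q\phi .
\end{equation}
Since $\tilde z(0)=0$, Lemma \ref{Lrenewal}(i) reduces the claim to $f\le0$ on
$[b,\infty)$. At the left endpoint,
\[
f(b)=(\cH\tilde z)(0)=az'(b)\le0 .
\]

If $\rho\equiv0$, then $f=-q/\phi$ and we are done. Otherwise $n$ is positive. It
is log-convex on $[0,\infty)$ by H\"older's inequality, being a mixture of
translates of $\rho$. Thus $n(x+y)/n(x)$ is non-decreasing in $x\ge0$ for each
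$y\ge0$. Also, $n$ is convex and integrable, hence non-increasing. As $z\ge0$ on
$[0,b]$, each of the four terms of
\[
\frac{f(x)}{n(x)}=S+\int_0^b\frac{n(x-y)}{n(x)}\,z(y)\,dy
-\int_0^\infty\frac{n(x+y)}{n(x)}\,dy-\frac{q}{\phi\,n(x)},
\]
taken with its sign, is non-increasing in $x\ge b$. Therefore
$f(x)/n(x)\le f(b)/n(b)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bounds on $b_S^*$ are in Proposition \ref{Pthreshold}. Fix $x\ge0$ and
$\pi\in\mathcal D$, and drop $\pi$ from $l^\pi$, $U^\pi$ and $\tau_\pi$. The process
$U$ stays in $[0,\infty)$ before $\tau$ and has finitely many jumps in bounded time
intervals. Apply It\^o's formula between the jumps to a $C^2$ extension of
$v|_{[0,\infty)}$, and add the jumps of $v(U)$, including a possible one at $\tau$.
This gives
\[
e^{-q(t\wedge\tau)}v(U_{t\wedge\tau})
=v(x)+\int_0^{t\wedge\tau}e^{-qs}\big[(\cG-q)v(U_s)-l_sv'(U_s)\big]\,ds+M_t ,
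\]
where $M$ is the sum of a Brownian integral and a compensated sum of jumps. Since
$v$ and $v'$ are bounded and $\lambda<\infty$, $M$ is a martingale with mean zero.

On $\{\tau<\infty\}$, right-continuity gives $U_\tau\le0$, so
$v(U_\tau)=S1_{\{U_\tau=0\}}$. Insert \eqref{veq}, take expectations, and let
$t\to\infty$ by dominated convergence. Adding the expected discounted dividends to
both sides yields
\[
V^S_\pi(x)=v(x)+\mathbb E_x\Big[\int_0^\tau e^{-qs}
\big(\delta1_{\{U_s>b\}}-l_s\big)\big(v'(U_s)-1\big)\,ds\Big].
\]
By Lemma \ref{Lkey} and $0\le l_s\le\delta$, the integrand is non-positive. It
vanishes when $\pi=\pi_b$. Hence $V^S_\pi(x)\le v(x)=V^S_{\pi_b}(x)$.
\end{proof}

\section{A numerical example}\label{S4}

Take exponential claims with $\rho(y)=90e^{-9y}$, so that $\lambda=10$, and let
\[
(c,\sigma^2,q,\delta)=(11,2,1,10).
\]
Then $\psi(\beta)=\beta^2+11\beta-10\beta/(\beta+9)$, which gives $\phi=1$, $\mu=2$
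and $n(x)=9e^{-9x}$. The factorization \eqref{factor} corresponds to the identity
\[
\psi(\beta)-\delta\beta-q=(\beta-1)\Big(\beta+2-\frac9{\beta+9}\Big).
\]
The function in \eqref{f} has the form $f(x)=Ce^{-9x}-1$ for a constant $C$, so one
sees directly that it stays non-positive once $f(b)\le0$.

Theorem \ref{main} shows that $b_S^*$ is an optimal threshold, with
$0<b_S^*\le10-S$, for every $S<9/2$. Since $c/(\lambda+q)=1$, the hypotheses of
\cite[Theorem 3.1]{Zhu} cover the range $0<S<1$.

\section{Conclusion}\label{S5}

We have reproved the theorem of \cite{Zhu}, including the identification and
positivity of its threshold, from one factorization, one renewal equation and one
monotone ratio. For a surplus with a Gaussian part and a finite L\'evy measure, the
same argument shows that a log-convex density and the bound \eqref{Sbound} are
sufficient. We make no claim about infinite L\'evy measures, or about terminal
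values that violate \eqref{Sbound}. Both cases also lie outside the theorem of
\cite{Zhu}.

\begin{thebibliography}{99}

\bibitem{Fr} A. Friedman, On integral equations of Volterra type,
\emph{J. Analyse Math.} 11 (1963), 381--413.

\bibitem{GL} H. U. Gerber and B. Landry, On the discounted penalty at ruin in a
jump-diffusion and the perpetual put option, \emph{Insurance Math. Econom.} 22
(1998), 263--276.

\bibitem{JMPY} M. Junca, H. Moreno-Franco, J.-L. P\'erez and K. Yamazaki,
Optimality of refraction strategies for a constrained dividend problem,
\emph{Adv. Appl. Probab.} 51 (2019); arXiv:1803.08492.

\bibitem{Ka} T. Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen,
\emph{Math. Z.} 28 (1928), 161--170.

\bibitem{KKR} A. Kuznetsov, A. E. Kyprianou and V. Rivero, The theory of scale
functions for spectrally negative L\'evy processes, in \emph{L\'evy Matters II},
Lecture Notes in Math. 2061, Springer, 2012, 97--186.

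\bibitem{KL} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 24--44.

\bibitem{KLP} A. E. Kyprianou, R. Loeffen and J.-L. P\'erez, Optimal control with
absolutely continuous strategies for spectrally negative L\'evy processes,
\emph{J. Appl. Probab.} 49 (2012), 150--166. Numbering as in arXiv:1008.2363.

\bibitem{KRS} A. E. Kyprianou, V. Rivero and R. Song, Convexity and smoothness of
scale functions and de Finetti's control problem, \emph{J. Theoret. Probab.} 23
(2010), 547--564.

\bibitem{LoR} F. Locas and J.-F. Renaud, Optimality of a refraction strategy in the
optimal dividends problem with absolutely continuous controls subject to Parisian
ruin, arXiv:2310.18164.

\bibitem{LR} R. L. Loeffen and J.-F. Renaud, De Finetti's optimal dividends problem
with an affine penalty function at ruin, \emph{Insurance Math. Econom.} 46 (2010),
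98--108.

\bibitem{SYY} Y. Shen, C. Yin and K. C. Yuen, Alternative approach to the
optimality of the threshold strategy for spectrally negative L\'evy processes,
arXiv:1101.0446.

\bibitem{TW} C. C.-L. Tsai and G. E. Willmot, A generalized defective renewal
equation for the surplus process perturbed by diffusion, \emph{Insurance Math.
Econom.} 30 (2002), 51--66.

\bibitem{Zhu} C. Zhu, Optimality of threshold strategies for spectrally negative
L\'evy processes and a positive terminal value at creeping ruin, arXiv:2107.06841,
version dated 4 January 2023.

\end{thebibliography}
\end{document}
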